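# EXACT EXISTENCE CONDITIONS FOR STRONG VECTOR EQUILIBRIUM PROBLEMS WITHOUT LOCAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong vector equilibrium problems for $C$-quasimonotone bifunctions that have closed convex level sets and satisfy standard sign conditions. In any Hausdorff topological vector space, the compactness hypothesis of Ansari, Farajzadeh and Schaible can be weakened to convex compactness modulo a complete metrizable subspace with trivial dual. For a closed convex subset of an $F$-space, this property is necessary and sufficient for all such problems to be solvable. In locally bounded $F$-spaces we determine the closed convex sets on which a convexified form of their coercivity condition alone guarantees a solution. The answer is the same for the original coercivity condition if the space is normable, or separable with a separating dual.

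2020 *Mathematics Subject Classification*: 49J40, 46A16, 46A55.

*Key words and phrases*: Vector equilibrium problems, Coercivity conditions, Quasimonotonicity, Convex compactness, $F$-spaces.

## 1. Introduction

Let $K$ be a nonempty convex subset of a real Hausdorff topological vector space $X$, and let $C\neq\{0\}$ be a closed convex pointed cone in a real topological vector space $Y$. Given $f:K\times K\to Y$, the *strong vector equilibrium problem* (SVEP) asks for $\bar x\in K$ with

$$f(\bar x,y)\in C,\quad\forall y\in K. \tag{1}$$

Its solution set is denoted by $S_K$. For $Y=\mathbb R$ and $C=[0,\infty)$, this is the equilibrium problem of Blum and Oettli [4].

Building on the work of Aussel and Hadjisavvas [2] on variational inequalities, Bianchi and Pini [3] proved that coercive quasimonotone equilibrium problems in reflexive Banach spaces are solvable. Their result was refined by Castellani and Giuli [5] and by Cotrina and García [6]. Versions in topological vector spaces were given by Farajzadeh and Zafarani [10] and by Cotrina and Svensson [7]. These results rest on compactness or weak compactness.

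Ansari, Farajzadeh and Schaible [1] treated SVEP in locally bounded spaces, such as $L^p$ with $0<p<1$. Their Theorems 2 and 4 derive existence from a coercivity condition, called Condition C, together with a compactness hypothesis on the sets $\operatorname{co}(K\cap W)$, where $W$ is a bounded neighborhood of $0$. The second hypothesis is restrictive. It excludes $f=0$ on the unit ball of $\ell^2$, and for $K=L^p[0,1]$ it bears on the whole space, because $\operatorname{co}W=L^p[0,1]$.

The purpose of this paper is to find the exact substitute for that hypothesis. We work with *admissible* bifunctions (Definition 1), a class that contains those of [1, Theorems 2 and 4]. The substitute is *essential convex compactness* (Definition 2), that is, convex compactness in the sense of Žitković [16] modulo a complete metrizable subspace with trivial dual. We prove the following.

- Theorem 1 is an existence theorem in arbitrary Hausdorff topological vector spaces. It contains the existence assertions of [1, Theorems 2 and 4].
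- A closed convex subset of an $F$-space is essentially convexly compact if and only if every admissible problem on it is solvable (Theorem 2).
- Let $K$ be closed in a locally bounded $F$-space. A weakening C\* of Condition C guarantees a solution of every admissible problem if and only if each bounded subset of $K$ lies in a closed, essentially convexly compact subset of $K$ (Theorem 3). For $K=X$, this means that $X$ has a closed subspace with trivial dual whose quotient is a reflexive Banach space (Corollary 1).

When the subspace is $\{0\}$, Theorem 1 combines the method of [2, 3] with the KKM theorem of [16]. The main new ingredients are Lemma 2, which reduces an unsolvable problem to a quotient space, and the converse implications. The converses are in the spirit of the theorems of Šmulian [15] and James [11] on weak compactness, but local convexity is not available to prove them.

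## 2. Preliminaries and Basic Results

An *$F$-space* is a complete metrizable topological vector space. It has *trivial dual* if its only continuous linear functional is zero. Examples are $\{0\}$ and $L^p[0,1]$ for $0<p<1$ [8]. See [13] for background. We write $]y,z[\,=\{(1-t)y+tz:0<t<1\}$ and

$$N(x)=\{y\in K:f(x,y)\in -C\},\qquad L(x)=\{y\in K:f(x,y)\notin C\}.$$

Thus $x\in S_K$ exactly when $L(x)=\emptyset$. For a convex set $Q\subseteq K$, we put

$$\operatorname{core}_KQ=\{y\in Q:\ ]y,z[\,\cap\, Q\ne\emptyset\ \text{ for all }z\in K\}.$$

**Definition 1.** The bifunction $f$ is *admissible* if the following hold for all $x,y,z\in K$:

- (H1) $f(x,x)=0$;
- (H2) $f$ is *$C$-quasimonotone*, that is, $y\in N(x)$ or $x\in N(y)$;
- (H3) $N(x)$ is convex and closed in $K$;
- (H4) if $y\in L(x)$ and $z\in N(x)$, then $]y,z[\,\subseteq L(x)$;
- (H5) if $y\in L(x)$, then $x\notin N(u)$ for some $u\in\,]x,y[$.

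As in [1], $f$ is *$C$-pseudomonotone* if $f(x,y)\notin -C$ implies $f(y,x)\in -C\setminus\{0\}$. It is *upper sign continuous* if $f(x,y)\in C$ whenever $f(u,y)\in C$ for all $u\in\,]x,y[$.

**Remark 1.**

(a) Condition (H5) is the vector form of the upper sign property of [5]. It follows from (H1), (H4) and upper sign continuity. Indeed, if $y\in L(x)$, then $y\in L(u)$ for some $u\in\,]x,y[$, and $x\in N(u)$ would give $u\in L(u)$. Hence the bifunctions in [1, Theorems 2 and 4] are admissible.

(b) The restriction of an admissible bifunction to a convex subset is admissible.

(c) If $f$ is admissible and $y\in L(x)$, then $]x,y[\,\subseteq L(x)$. Applying (H5) to the points of this segment, we obtain

$$x\notin N(x+t(y-x))\quad\text{for arbitrarily small }t>0. \tag{2}$$

**Definition 2.** A convex set $Q\subseteq X$ is

(i) *convexly compact* [16] if every family of relatively closed convex subsets of $Q$ with the finite intersection property has nonempty intersection;

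(ii) *essentially convexly compact* if $X$ has a linear subspace $E$, which is an $F$-space with trivial dual in the induced topology, such that $Q+E=Q$ and the image of $Q$ in $X/E$ is convexly compact.

Such a subspace $E$ is closed, being complete. We denote the quotient map by $\pi$. Compact convex sets and weakly compact convex subsets of Banach spaces are convexly compact.

The first lemma is the argument of [2]; compare [1, Lemma 3].

**Lemma 1.** *Let $f$ be admissible and $S_K=\emptyset$. Then $\operatorname{co}F\cap\bigcap_{x\in F}N(x)\neq\emptyset$ for every nonempty finite set $F\subseteq K$.*

*Proof.* By the KKM lemma [9], it suffices to show that $\operatorname{co}F\subseteq\bigcup_{x\in F}N(x)$ for all such $F$. Suppose that $z\in\operatorname{co}F$ lies in the relatively open set $U=K\setminus\bigcup_{x\in F}N(x)$. For $u\in U$, (H2) gives $F\subseteq N(u)$, and so $z\in N(u)$. By (2), $L(z)=\emptyset$, a contradiction. ∎

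No invariance of $f$ is assumed in the next lemma. It is forced by the absence of solutions. Baire category arguments for quasiconvex functions appear in [14].

**Lemma 2.** *Let $f$ be admissible and $S_K=\emptyset$. Let $E\subseteq X$ be a linear subspace which is an $F$-space with trivial dual, and suppose that $K+E=K$. Then $N(x)+E=N(x)$ for every $x\in K$.*

*Proof.* By the separation theorem, every convex subset of $E$ with nonempty interior equals $E$. Let $(V_n)$ be a decreasing base of open neighborhoods of $0$ in $E$. Then $\operatorname{co}V_n=E$ for all $n$.

We first reduce to the case where $E$ is separable. Given $v\in E$, choose countable $\mathbb Q$-linear subspaces $D_1\subseteq D_2\subseteq\cdots$ of $E$ with $v\in D_1$ and $D_j\subseteq\operatorname{co}(V_n\cap D_{j+1})$ for all $j,n$. The closure $E_1$ of their union is a separable closed linear subspace. A continuous linear functional on $E_1$ is bounded on some $V_n\cap E_1$. It is therefore bounded on $\bigcup_jD_j$, and so it vanishes. Thus every vector of $E$ lies in a separable closed subspace with trivial dual, and we may assume that $E$ is separable.

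Call $x\in K$ *saturated* if $N(x)+E=N(x)$. This holds as soon as $N(x)$ contains one coset $a+E$. Indeed, for $q\in N(x)$ and $v\in E$, the point $q+v\in K$ is the limit of $(1-t)q+t(a+v/t)\in N(x)$ as $t\downarrow0$.

*Step 1. Every coset $a+E\subseteq K$ contains a saturated point.* Let $(a_n)$ be dense in $a+E$. If some $N(a_n)\cap(a+E)$ has nonempty interior in $a+E$, then it equals $a+E$, and $a_n$ is saturated. Otherwise, Baire's theorem gives $x\in a+E$ lying outside every $N(a_n)$. Then $a_n\in N(x)$ for all $n$ by (H2), so $a+E\subseteq N(x)$ and $x$ is saturated.

*Step 2. If $x$ is saturated, so is every point of $x+E$.* Choose $y\in L(x)$ and put $d=(y-x)/2$. For $v\in E$, the point $x+d+v$ is the midpoint of $y$ and $x+2v\in N(x)$, so it belongs to $L(x)$. Write

$$p(t,v)=x+t(d+v)\in K,\qquad 0<t\le1,\ v\in E.$$

By (2), for every $v\in E$,

$$x\notin N(p(t,v))\quad\text{for arbitrarily small }t>0. \tag{3}$$

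We use the following observation twice. Let $P_1,P_2,\dots$ be convex and closed in $K$. Suppose that for each $v\in E$, some $P_n$ contains $p(t,v)$ for two distinct values of $t$. Then some $P_n$ contains a coset of $E$. To see this, note that the countably many closed convex sets

$$\{v\in E:p(r,v)\in P_n\},\qquad n\ge1,\ r\in\mathbb Q\,\cap\,]0,1],$$

cover $E$. One of them has nonempty interior and so equals $E$. This gives $x+rd+E\subseteq P_n$.

Now put

$$U_n=\{x+td+w:0\le t<1/n,\ w\in V_n\}\subseteq K,\qquad P_n=\bigcap_{u\in U_n}N(u).$$

Every neighborhood of $x$ in $K$ contains $U_n$ for all large $n$. If $x\notin N(q)$, then $U_n\cap N(q)=\emptyset$ for large $n$, and hence $q\in P_n$ for large $n$ by (H2). By (3) and the observation, some $P_m$ contains a coset of $E$. Consequently all points of $U_m$ are saturated.

For each $v\in E$, we have $p(t,v)\in U_m$ when $t$ is small. So (3) gives two values of $t$ for which $u=p(t,v)$ is saturated and $x\notin N(u)$. For such $u$, the set $N(u)$ misses all of $x+E$. By (H2), $u$ belongs to

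$$P=\bigcap_{w\in E}N(x+w).$$

The observation shows that $P$ contains a coset of $E$. Hence every point of $x+E$ is saturated. ∎

The converse results will be tested on minimization problems.

**Definition 3.** A map $g$ from $K$ into a totally ordered set is a *test function* if, for every $x\in K$,

(i) the set $\{y\in K:g(y)\le g(x)\}$ is convex and closed in $K$;

(ii) $g(y)<g(x)$ and $g(z)\le g(x)$ imply that $g<g(x)$ on $]y,z[$.

We say that $K$ has *property (W)* if every test function on $K$ attains its minimum. A nonempty set $P\subseteq K$ is a *zero set of $K$* if $P=h^{-1}(0)$ for a lower semicontinuous convex function $h:K\to[0,\infty)$.

Real-valued lower semicontinuous convex functions are test functions. Fix $c\in C\setminus\{0\}$. For a test function $g$, let $f_g(x,y)$ be $c$, $0$ or $-c$ according as $g(y)>g(x)$, $g(y)=g(x)$ or $g(y)<g(x)$. Then $f_g$ is $C$-pseudomonotone and satisfies (H1)–(H4). It is upper sign continuous because the sublevel sets of $g$ are closed, so it is admissible. Its solutions are the minimizers of $g$.

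**Lemma 3.**

(a) *If $P$ is a zero set of $K$, then every test function on $P$ extends to a test function $g$ on $K$ with $g(y)<g(x)$ for all $y\in P$ and $x\in K\setminus P$. In particular, $P$ inherits property (W) from $K$.*

(b) *Let $\lambda$ be a limit ordinal and let $(K_\alpha)_{\alpha<\lambda}$ be a chain with $K_0=K$, in which $K_{\alpha+1}$ is a zero set of $K_\alpha$, and $K_\beta=\bigcap_{\alpha<\beta}K_\alpha$ for limit ordinals $\beta<\lambda$. If $K$ has property (W), then $\bigcap_{\alpha<\lambda}K_\alpha\ne\emptyset$.*

(c) *A nonempty convex set $P\subseteq K$, closed in $K$, is a zero set of $K$ if $\operatorname{core}_KP\neq\emptyset$ or if $K$ is bounded.*

*Proof.* (a) Let $P=h^{-1}(0)$ as in Definition 3. Put $g=h$ on $K\setminus P$, and rank the values of the given function below all positive numbers.

(b) Let $h_\alpha:K_\alpha\to[0,\infty)$ define $K_{\alpha+1}$, and suppose that the intersection is empty. Each $x\in K$ then has a largest index $\alpha(x)$ with $x\in K_{\alpha(x)}$. Put $g(x)=(\alpha(x),h_{\alpha(x)}(x))$, and declare $(\alpha,s)<(\beta,t)$ if $\alpha>\beta$, or if $\alpha=\beta$ and $s<t$. If $g(x)=(\alpha,r)$, then $r>0$ and

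$$\{g\le g(x)\}=\{y\in K_\alpha:h_\alpha(y)\le r\},\qquad \{g<g(x)\}=\{y\in K_\alpha:h_\alpha(y)<r\}.$$

The last set contains $K_{\alpha+1}\neq\emptyset$. So $g$ is a test function without a minimizer.

(c) Suppose that $a\in\operatorname{core}_KP$, and let $\mu$ be the Minkowski functional of $P-a$. The function $h(x)=\max\{\mu(x-a)-1,0\}$ is finite and convex on $K$. For $r\ge0$,

$$\{h\le r\}=\{x\in K:a+(x-a)/(1+r)\in P\}.$$

This set is closed in $K$, and it equals $P$ when $r=0$.

Suppose instead that $K$ is bounded. Let $G$ be the closure in $K\times[0,1]$ of the convex set

$$\{((1-t)p+tk,\,t):p\in P,\ k\in K,\ 0\le t\le1\},$$

and put $h(x)=\min\{t:(x,t)\in G\}$. Then $h$ is convex and vanishes on $P$. It is lower semicontinuous because $[0,1]$ is compact. If $h(x)=0$, there is a net $p_i+t_i(k_i-p_i)\to x$ with $p_i\in P$, $k_i\in K$ and $t_i\to0$. Boundedness gives $p_i\to x$, so $x\in P$. ∎

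**Lemma 4.** *A bounded convex set $K$ with property (W) is convexly compact.*

*Proof.* Suppose that a family of relatively closed convex subsets has the finite intersection property and empty intersection. Choose a subfamily $(P_\beta)_{\beta<\kappa}$ with empty intersection and least possible cardinality $\kappa$. Then $\kappa$ is infinite, and the sets $K_\alpha=K\cap\bigcap_{\beta<\alpha}P_\beta$, $\alpha<\kappa$, are nonempty. By Lemma 3(c), they form a chain as in Lemma 3(b), which is a contradiction. ∎

Without local convexity, boundedness cannot be tested by linear functionals. We use instead the following property, related to the convex series of Jameson [12]:

> $(*)$ For every sequence $(k_n)_{n\ge1}$ in $K$, there is a sequence $(x_n)_{n\ge0}$ in $K$ with $x_{n-1}=\frac12(k_n+x_n)$ for all $n\geq1$.

**Lemma 5.** *Let $K$ be a closed convex subset of an $F$-space $X$.*

(a) *If $K$ has property (W), then it satisfies $(*)$.*

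(b) *If $K$ satisfies $(*)$ and contains no half-line, then it is bounded.*

*Proof.* (a) Put $K_n=\sum_{i=1}^n2^{-i}k_i+2^{-n}K$, with $K_0=K$. The closed convex set $K_n$ is the image of $K_{n-1}$ under the homothety of ratio $1/2$ centered at

$$\sum_{i<n}2^{-i}k_i+2^{1-n}k_n\in K_{n-1}.$$

This center lies in $\operatorname{core}_{K_{n-1}}K_n$. By Lemma 3(b) and (c), there is $x_0\in\bigcap_nK_n$. The equations

$$x_0=\sum_{i=1}^n2^{-i}k_i+2^{-n}x_n \tag{4}$$

define the required points $x_n\in K$.

(b) We first show that $S_x=(K-x)\cap(x-K)$ is bounded for each $x\in K$. This set is closed, convex and symmetric, and it contains no half-line. Hence it is the unit ball of a norm on its linear span $Z$.

Let $(s_n)$ be a sequence in $S_x$. Apply $(*)$ to $(x+s_n)$ and to $(x-s_n)$, obtaining $(x_n)$ and $(x_n')$. The vectors $m_n=\frac12(x_n+x_n')-x$ satisfy $m_n=2m_{n-1}$ and $x+m_n\in K$. Since $K$ contains no half-line, all $m_n$ vanish. Therefore $x_n-x\in S_x$, and

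$$x_0-x-\sum_{i=1}^n2^{-i}s_i=2^{-n}(x_n-x)\in2^{-n}S_x.$$

So $\sum_i2^{-i}s_i$ converges in $Z$ for every such sequence, and $Z$ is a Banach space.

The inclusion $Z\to X$ has closed graph. Indeed, if $z_n\to0$ in $Z$ and $z_n\to w$ in $X$, then $w\in\bigcap_{\varepsilon>0}\varepsilon S_x=\{0\}$. By the closed graph theorem the inclusion is continuous, so $S_x$ is bounded in $X$.

Now let $(k_n)$ be any sequence in $K$, and let $x=x_0$ be given by $(*)$. By (4), we can write $x=2^{-n}k_n+(1-2^{-n})k_n'$ with $k'_n\in K$. Then

$$x+2^{-n}(k_n-x)\in K,\qquad x-2^{-n}(k_n-x)=(1-2^{-n})k_n'+2^{-n}x\in K.$$

Thus $2^{-n}(k_n-x)$ lies in the bounded set $S_x$, and $4^{-n}k_n\to0$. Since the sequence was arbitrary, $K$ is bounded. ∎

## 3. Existence Results for SVEP in Topological Vector Spaces

Condition (i) in the next theorem is modeled on the coercivity condition of Blum and Oettli [4].

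**Theorem 1.** *Let $f$ be admissible and let $Q\subseteq K$ be nonempty and convex. Let $E\subseteq X$ be a linear subspace which is an $F$-space with trivial dual, and suppose that $Q+E=Q$. Assume the following:*

(i) *For each $x\in Q$, there is $y\in Q$ with $f(x,y)\notin C$, or there is $y\in\operatorname{core}_KQ$ with $f(x,y)\in -C$;*

(ii) *There are a nonempty compact convex set $B\subseteq Q$ and a convexly compact set $D\subseteq\pi(Q)$ such that $\pi(y)\in D$ for all $y\in Q\cap\bigcap_{x\in B}N(x)$.*

*Then $S_K\ne\emptyset$. In particular, $S_K\neq\emptyset$ whenever (i) holds for a nonempty, essentially convexly compact set $Q\subseteq K$.*

*Proof.* Let $x$ solve the problem restricted to $Q$. By (i), there is $y\in N(x)\cap\operatorname{core}_KQ$. If $z\in L(x)$, then $]y,z[$ meets $Q$ and lies in $L(x)$, which is impossible. Thus $x\in S_K$. By Remark 1(b), we may therefore assume that $Q=K$.

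Suppose that $S_K=\emptyset$. By Lemma 2, $N(x)=\pi^{-1}(\pi(N(x)))$ for all $x\in K$. Since $\pi$ is open and $K+E=K$, each convex set $\pi(N(x))$ is closed in $\pi(K)$.

Let $F\subseteq K$ be finite. The set $B_F=\operatorname{co}(B\cup F)$ is compact and convex. By Lemma 1, its closed subsets $B_F\cap N(x)$, $x\in B_F$, have the finite intersection property. Hence they have a common point $y$, and (ii) gives

$$\pi(y)\in D\cap\bigcap_{x\in F}\pi(N(x)).$$

Since $D$ is convexly compact, there is $z\in K$ with $\pi(z)\in\pi(N(x))$ for all $x\in K$. Then $z\in N(x)$ for all $x\in K$, and (H5) gives $z\in S_K$, a contradiction.

For the last assertion, take $D=\pi(Q)$ and let $B$ be a singleton. ∎

**Remark 2.**

(a) Suppose that Condition C of [1], recalled in Section 4, holds with a neighborhood $V$. Let $\overline V\subseteq\operatorname{int}W$. Then $Q=\operatorname{co}(K\cap W)$ satisfies (i): take $y=x$ if $x\in\overline V$, and use Condition C otherwise. The compactness hypothesis of [1] says that $Q\cap\bigcap_{x\in B}N(x)$ lies in a compact subset of $Q$. This closed convex subset of $Q$ is then compact, which gives (ii) with $E=\{0\}$. So Theorem 1 contains the existence assertions of [1, Theorems 2 and 4].

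(b) Let $K$ be closed in a reflexive Banach space. Suppose, as in [3], that for each $x\in K$ of large norm there is $y\in N(x)$ with $\|y\|<\|x\|$. Then Theorem 1 applies with $Q$ the intersection of $K$ with a large closed ball.

**Example 1.** Let $0<p<1$, $X=L^p[0,1]$, $K=L^1_+[0,1]$, $Y=\mathbb R$ and $C=[0,\infty)$. Let $T:K\to L^\infty[0,1]$ be monotone and weak\* continuous on segments, with $Tx\ge\delta>0$ for all $x$. Put

$$f(x,y)=\int_0^1(Tx)(y-x)+\int_0^1(\sqrt x-\sqrt y).$$

This bifunction is monotone and upper sign continuous. It is convex in $y$, and lower semicontinuous in $y$ by Fatou's lemma. Hence it is admissible.

Let $Q=\{x\in K:\int x\le\delta^{-2}\}$. Its points with $\int x<\delta^{-2}$ belong to $\operatorname{core}_KQ$. At its other points, $f(x,0)\le-\delta\int x+(\int x)^{1/2}=0$. So (i) holds.

By [16, Theorem 3.1], a convex set of nonnegative functions that is closed and bounded in probability is convexly compact for convergence in probability. This applies to $Q$, on which that topology agrees with the $L^p$ topology by Vitali's theorem. Thus $S_K\neq\emptyset$. The set $Q$ is neither compact in $L^p$ nor weakly compact in $L^1$.

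We now show that essential convex compactness cannot be weakened.

**Theorem 2.** *Assume that $K$ is bounded, or that $X$ is an $F$-space and $K$ is closed. The following are equivalent:*

(i) *$S_K\ne\emptyset$ for every admissible $f:K\times K\to Y$;*

(ii) *$K$ has property (W);*

(iii) *$K$ is essentially convexly compact.*

*Proof.* Theorem 1 with $Q=K$ gives (iii)⇒(i), since $\operatorname{core}_KK=K$ and $f(x,x)=0$. The bifunctions $f_g$ give (i)⇒(ii). If $K$ is bounded, Lemma 4 gives (ii)⇒(iii).

It remains to prove (ii)⇒(iii) when $K$ is closed in an $F$-space. Consider the closed linear subspace

$$E=\{v\in X:K+\mathbb Rv\subseteq K\}.$$

We claim that the direction $d$ of any half-line in $K$ belongs to $E$. Since $K$ is closed and convex, $K+\mathbb R_+d\subseteq K$. If $d\notin E$, then $K$ contains no half-line with direction $-d$. Consequently

$$\varphi(x)=\max\{s\ge0:x-sd\in K\}$$

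is finite on $K$. It is concave, and it is upper semicontinuous because $\{\varphi\ge s\}=K\cap(K+sd)$ for $s\ge0$. Since $\varphi(x+d)=\varphi(x)+1$, the test function $-\varphi$ has no minimizer. This contradicts (ii) and proves the claim.

It follows that $\pi(K)$ is a closed convex subset of the $F$-space $X/E$ which contains no half-line. It has property (W), because $g\circ\pi$ is a test function whenever $g$ is. By Lemma 5 it is bounded, and by Lemma 4 it is convexly compact.

Finally, fix $a\in K$. By Lemma 3(c), $\{\pi(a)\}$ is a zero set of $\pi(K)$. Composing with $\pi$, we see that $a+E$ is a zero set of $K$. By Lemma 3(a), $a+E$ has property (W). So every continuous linear functional on $E$ attains its minimum, and therefore vanishes. Thus $E$ has trivial dual. ∎

## 4. Existence Results for SVEP in Locally Bounded Topological Vector Spaces

In this section, $X$ is an $F$-space with a bounded neighborhood of $0$, and $K$ is closed. The first of the following conditions is the one used in [1].

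**Condition C.** For some bounded open neighborhood $V$ of $0$, each $x\in K\setminus\overline V$ admits $y\in K\cap\overline V$ with $f(x,y)\notin C$.

**Condition C\*.** For some nonempty bounded set $A\subseteq K$, each $x\in K\setminus\overline{\operatorname{co}}A$ admits $y\in\overline{\operatorname{co}}A$ with $f(x,y)\notin C$.

Condition C implies Condition C\*, with $A=K\cap\overline V$. In a normable space they are equivalent, since $\overline{\operatorname{co}}A$ is bounded. In general, Condition C\* is strictly weaker.

**Example 2.** Let $K=X=\ell^2\times L^p[0,1]$ with $0<p<1$, and consider the scalar bifunction $f((a,u),(b,v))=\langle a,b-a\rangle$. The solution set $\{0\}\times L^p[0,1]$ is unbounded, so Condition C fails. Condition C\* holds with $y=0$ and $A$ any bounded neighborhood of $0$.

The following is our main result on coercivity.

**Theorem 3.** *The following are equivalent:*

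(i) *$S_K\neq\emptyset$ for every admissible $f$ satisfying Condition C\*;*

(ii) *$S_K\ne\emptyset$ for every admissible, $C$-pseudomonotone and upper sign continuous $f$ satisfying Condition C\*;*

(iii) *Every bounded subset of $K$ is contained in a closed, essentially convexly compact subset of $K$.*

*If $X$ is normable, or if $X$ is separable and its dual separates points, the equivalence also holds with Condition C in place of Condition C\*.*

*Proof.* (iii)⇒(i). Let $A$ be as in Condition C\*, and let $V$ be a bounded neighborhood of $0$. Choose a closed, essentially convexly compact set $Q\subseteq K$ containing $K\cap(A+V)$. Given $k\in K$, there is $t\in\,]0,1[$ with $t(k-A)\subseteq V$. Then $(1-t)A+tk\subseteq Q$, and hence

$$(1-t)\,\overline{\operatorname{co}}A+tk\subseteq Q.$$

This proves that $\overline{\operatorname{co}}A\subseteq\operatorname{core}_KQ$. Hypothesis (i) of Theorem 1 now holds: take $y=x$ if $x\in\overline{\operatorname{co}}A$, and use Condition C\* otherwise. So $S_K\neq\emptyset$.

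The implication (i)⇒(ii) is immediate.

(ii)⇒(iii). Every bounded subset of $K$ lies in a bounded open neighborhood $V$ of $0$ which meets $K$. Put $Q=\overline{\operatorname{co}}(K\cap V)$. Since $K\cap V\subseteq\operatorname{core}_KQ$, Lemma 3(c) shows that $Q$ is a zero set of $K$.

Take any test function on $Q$, and extend it to a test function $g$ on $K$ as in Lemma 3(a). Then $f_g$ satisfies Condition C\* with $A=K\cap V$. By (ii), $g$ has a minimizer, which necessarily lies in $Q$. Hence $Q$ has property (W), and it is essentially convexly compact by Theorem 2.

We turn to the last assertion. The normable case is clear. Let $X$ be separable with a separating dual. Since Condition C implies Condition C\*, we need only deduce (iii) from the version of (ii) with Condition C. Fix $V$ as above.

The space $X\setminus\{0\}$ is Lindelöf, so countably many continuous linear functionals $\varphi_j$ separate the points of $X$. Normalize them so that $|\varphi_j|\le2^{-j}$ on $V$. Then $Jx=(\varphi_j(x))_j$ defines a continuous linear injection $J:X\to\ell^2$. Let $H$ be the closed convex hull of $J(K\cap V)$, a bounded subset of $\ell^2$.

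We claim that $H\subseteq J(K)$. Otherwise, choose $a\in H\setminus J(K)$ and $c\in C\setminus\{0\}$, and put

$$f(x,y)=\langle Jx-a,\,Jy-Jx\rangle\,c.$$

The scalar factor is a continuous monotone bifunction, affine in $y$. So $f$ is admissible, $C$-pseudomonotone and upper sign continuous. For each $x\in K$, the continuous affine function $b\mapsto\langle Jx-a,b-Jx\rangle$ is negative at $a\in H$. It is therefore negative at some point of $J(K\cap V)$. Thus Condition C holds and $S_K=\emptyset$, a contradiction.

Consequently $J$ maps the closed convex set $P=K\cap J^{-1}(H)$ bijectively onto $H$. The set $P$ contains $K\cap V$ and contains no half-line. It satisfies $(*)$, with $x_n\in P$ determined by

$$Jx_n=\sum_{i\ge1}2^{-i}Jk_{n+i}\in H.$$

By Lemma 5(b), $P$ is bounded. It is also the zero set of $x\mapsto\operatorname{dist}(Jx,H)$ on $K$.

Extend any test function on $P$ to a test function $g$ on $K$ as in Lemma 3(a). Then $f_g$ satisfies Condition C with any bounded open neighborhood of $0$ containing $P$. As before, $P$ has property (W). By Lemma 4 it is convexly compact, and (iii) follows. ∎

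**Corollary 1.** *Every admissible problem on $K=X$ satisfying Condition C\* is solvable if and only if $X$ has a closed subspace $E$ with trivial dual such that $X/E$ is isomorphic to a reflexive Banach space.*

*Proof.* If such a subspace exists, the preimages under $\pi$ of the closed balls of $X/E$ verify Theorem 3(iii).

Conversely, Theorem 3 gives a closed, essentially convexly compact neighborhood $Q$ of $0$. Let $E$ be the associated subspace. The set $\pi(Q)$ is a closed convex neighborhood of $0$ in $X/E$. Being convexly compact, it has property (W) and contains no half-line. So it is bounded by Lemma 5. Therefore $X/E$ is isomorphic to a Banach space whose closed balls are convexly compact. By Šmulian's theorem [15], a Banach space is reflexive if every decreasing sequence of nonempty bounded closed convex sets has nonempty intersection. Hence $X/E$ is reflexive. ∎

For example, let $0<p<1$. Condition C\* alone guarantees a solution of every admissible problem on $\ell^2\times L^p[0,1]$. On $L^p[0,1]$ itself, Theorem 2 shows that no coercivity is needed. On $\ell^p$, even Condition C does not suffice, since this space is separable, has a separating dual and is not normable.

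Finally, we obtain the equivalence of [1, Theorem 2] without its compactness hypothesis.

**Theorem 4.** *Let $K$ satisfy condition (iii) of Theorem 3, and let $f$ be admissible and $C$-pseudomonotone. Then $S_K$ is closed and convex, and the following hold:*

(a) *$S_K$ is nonempty and bounded if and only if Condition C holds;*

(b) *$S_K$ is nonempty and contained in the closed convex hull of a bounded subset of $K$ if and only if Condition C\* holds.*

*Proof.* Since $C$ is pointed, $C$-pseudomonotonicity shows that $f(x,y)\in C$ implies $f(y,x)\in -C$. Together with (H5), this gives $S_K=\bigcap_{x\in K}N(x)$, a closed convex set.

Either coercivity condition implies $S_K\neq\emptyset$ by Theorem 3. Moreover, Condition C forces $S_K\subseteq\overline V$, and Condition C\* forces $S_K\subseteq\overline{\operatorname{co}}A$.

Conversely, let $x_0\in S_K$, and let $V$ be a bounded open neighborhood of $0$ containing $x_0$. For $x\in K\setminus S_K$, choose $z\in L(x)$. Since $x_0\in N(x)$, (H4) gives $]x_0,z[\,\subseteq L(x)$, and so $L(x)\cap V\ne\emptyset$. If $S_K$ is bounded, choosing $V\supseteq S_K$ yields Condition C. If $S_K\subseteq\overline{\operatorname{co}}A$ with $A\subseteq K$ bounded, then $A\cup(K\cap V)$ yields Condition C\*. ∎

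**Remark 3.** Condition (iii) of Theorem 3 makes Condition C sufficient for existence in every locally bounded $F$-space. For Condition C itself, as opposed to Condition C\*, we have proved the necessity of (iii) only when $X$ is normable, or separable with a separating dual.
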